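# The price of adaptation for discontinuous optimal transport maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates for estimating an optimal transport map are known under several structural assumptions, such as smoothness or a finitely supported target. We determine how much can be lost when the structure is unknown or holds only approximately. Let $d\ge2$, let the source have a density bounded above and below on a known convex body, and let the target be any measure in a fixed ball. Suppose that one of $M$ candidate maps is within $L^1$ distance $a$ of the Brenier map. From $n$ unpaired samples we construct an estimator, not computationally efficient, whose squared $L^2$ risk is at most
$$\sqrt{a\,n^{-1/d}}+\sqrt{\log(eM)/n}$$
up to logarithmic factors in $n$. For $a\le n^{-1/d}$, the first term is optimal in the worst case, again up to logarithms. This holds even for two semi-discrete candidates, one of which is *uniformly* within $a$ of the truth, and a known source with nearly uniform density on a cube. Consequently, for $d\ge3$, no estimator satisfies a constant-factor oracle inequality with remainder $n^{-1/2}$. Up to logarithms, the best such inequality raises the squared error of the best candidate to the power $d/(4(d-1))$.

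## 1 Introduction

Let $P$ and $Q$ be compactly supported probability measures on $\mathbb R^d$, with $P$ absolutely continuous. By Brenier's theorem [Bre91], the quadratic transport problem from $P$ to $Q$ is solved by a unique map $T_0=\nabla\varphi_0$, where $\varphi_0$ is convex. The statistical problem is to recover $T_0$ from independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$.

The attainable accuracy depends on the structure of $T_0$. Smooth maps are treated in [HR21, MBNWW24], and general classes of smooth potentials in [DNWP25]. For discontinuous maps, Pooladian, Divol and Niles-Weed [PDNW23] showed that a finitely supported target removes the curse of dimensionality: the entropic Brenier map of [PNW21] then attains the minimax squared risk $n^{-1/2}$. The slides presenting that work close by asking whether this estimator adapts to other forms of structure.

A more basic question is whether *any* estimator can adapt to every form of structure. Different models and tuning parameters produce different candidate maps, and one would like to do about as well as the best of them. In regression and density estimation this costs only a constant factor and a small remainder [Yat85, Tsy03]. For transport maps the samples are unpaired, so the error of a candidate cannot be measured on held-out data. Vacher and Vialard [VV22] nevertheless obtained a constant factor for smooth, strongly convex candidate potentials. Their assumptions exclude discontinuous candidates.

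We show that without such assumptions adaptation has a polynomial price, and we find this price up to logarithms.

### Main contributions

We work in dimension $d\ge2$. The source density is bounded above and below on a known convex body, and the target is supported in a fixed ball.

1. We prove an oracle inequality for arbitrary candidates and arbitrary Brenier maps (Theorem 3.1). Up to logarithms, an approximation error $a$ costs the *geometric mean* of $a$ and $n^{-1/d}$.

2. We prove a matching worst-case lower bound on the cube for all $a\le n^{-1/d}$ (Theorem 4.1). It applies to every estimator, including those that output none of the candidates. The resulting rate is the same whichever $L^\kappa$ norm, $1\le\kappa\le\infty$, measures the approximation error (Corollary 4.2).

3. For $d\ge3$ we deduce the exact exponent of model selection in squared $L^2$ loss (Corollary 4.3).

For example, take $d\ge5$ and $a=n^{-1/4}$. There are two classes of semi-discrete maps, depending on $n$, each of which can be estimated with squared risk $n^{-1/2}$. On their union the minimax risk is $n^{-1/8-1/(2d)}$, up to logarithms.

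### Notation

The closed ball of radius $R$ is $B(0;R)$. The space $L^q(\Omega)$ is taken with Lebesgue measure. Unless stated otherwise, the constants in $C$, $\lesssim$ and $\asymp$ depend only on $d$ and on the quantities $\Omega,R,p_{\min},p_{\max}$ introduced below. Estimators may depend on these quantities.

## 2 Background on optimal transport

### 2.1 The semi-dual functional

Fix a compact convex set $\Omega\subseteq B(0;R)$ with nonempty interior. We use two assumptions.

**(A)** $P$ is supported on $\Omega$ and has a density $p$ with $0<p_{\min}\le p\le p_{\max}<\infty$ there.

**(B)** $Q$ is supported in $B(0;R)$.

Let $\mathcal C$ be the set of convex $R$-Lipschitz functions $\varphi$ on $\mathbb R^d$ with $\int_\Omega\varphi=0$. We may take $\varphi_0\in\mathcal C$. Conjugates are always taken over $\Omega$:
$$\varphi^*(y)=\max_{x\in\Omega}\{\langle x,y\rangle-\varphi(x)\}.$$
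Put $S(f,g)=\int f\,dP+\int g\,dQ$. The *excess semi-dual risk* of $\varphi\in\mathcal C$ is
$$D(\varphi)=S(\varphi,\varphi^*)-S(\varphi_0,\varphi_0^*)=\int\Gamma_\varphi\,dP,$$
where
$$\Gamma_\varphi(x)=\varphi(x)+\varphi^*(T_0(x))-\langle x,T_0(x)\rangle\ge0 .$$

### 2.2 Related work

The closest works are [VV22] and [DNWP25]. The first selects a potential by minimizing the empirical semi-dual. Its oracle inequality loses the ratio of the smoothness and strong convexity constants, and its authors ask for less restrictive bounds. The second minimizes the semi-dual over general classes of smooth potentials.

Quantitative stability gives information without regularity of the map. Variance inequalities for potentials appear in [DM23, CDM24]. Sharp coercivity bounds for maps are due to Mérigot [Mér26] and were extended by Ford [For26]. Statistical rates without regularity are derived in [CPP26].

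For candidates $\nabla\varphi_1,\dots,\nabla\varphi_M$ with $\varphi_j\in\mathcal C$, one has $D(\varphi_j)\le2R\|\nabla\varphi_j-T_0\|_{L^1(P)}$. Coercivity and Hoeffding's inequality therefore give a squared risk of order $\sqrt a+(\log(eM)/n)^{1/4}$. Theorem 3.1 improves both terms by powers of $n$.

Deterministic examples of unstable Brenier maps are given in [Let25, Ope26]. Such examples do not by themselves yield statistical lower bounds, since targets that are close in Wasserstein distance may be easy to distinguish. Our lower bound uses priors with matching moments [LNS99], a method applied to Wasserstein distances in [NWR22].

## 3 An oracle inequality without regularity

**Theorem 3.1.** *Let $d\ge2$ and $n\ge2$. Let $(T_j)_{j\ge1}$ be a finite or countable family of integrable maps $\Omega\to\mathbb R^d$, with weights $\pi_j>0$ such that $\sum_j\pi_j\le1$. There is an estimator $\hat T$ such that, for all $P,Q$ satisfying **(A)** and **(B)**, and for $q\in\{1,2\}$,*
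$$\mathbb E\|\hat T-T_0\|_{L^q(P)}^q\lesssim\inf_j\left\{\sqrt{\|T_j-T_0\|_{L^1(P)}\,n^{-1/d}\log^3n}+\sqrt{\frac{\log(e/\pi_j)}{n}}\right\}.$$

**Remark 3.2 (Estimated candidates and structured classes).** The candidates may be arbitrary estimators computed from an independent sample. By Jensen's inequality, their errors can then be replaced by their expected errors.

They may also form an $\varepsilon$-net in $L^1(\Omega)$, of cardinality $M$, of any class $\mathcal F$. The bound becomes
$$\sqrt{\big(\operatorname{dist}_{L^1(P)}(T_0,\mathcal F)+\varepsilon\big)n^{-1/d}\log^3n}+\sqrt{\log(eM)/n}.$$
The weights allow countably many classes to be treated at once.

The proof uses two deterministic bounds. The first is known [DM23, CDM24, Mér26, For26]. We include a short proof for completeness.

**Lemma 3.3.** *Under **(A)** and **(B)**, every $\varphi\in\mathcal C$ satisfies*
$$\|\nabla\varphi-T_0\|_{L^1(\Omega)}^2+\|\varphi-\varphi_0\|_{L^2(\Omega)}^2\lesssim D(\varphi).$$

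The second says that conjugation is Lipschitz in integral norms at the true potential.

**Lemma 3.4.** *Under **(A)** and **(B)**, for every $\varphi\in\mathcal C$ and $1\le q\le2$,*
$$\|\varphi^*-\varphi_0^*\|_{L^q(Q)}\lesssim\|\varphi-\varphi_0\|_{L^q(\Omega)}.$$

Together they give a Bernstein condition, so the usual hold-out argument [Mas07] applies to $D$.

**Lemma 3.5.** *Given countably many $\varphi_i\in\mathcal C$ and positive weights $\pi_i$ of sum at most one, there is a selection rule $\hat\imath$ such that, under **(A)** and **(B)**,*
$$\mathbb E D(\varphi_{\hat\imath})\le2\inf_i\{D(\varphi_i)+C\log(1/\pi_i)/n\}.$$

The main step is to improve each candidate before selecting. A potential whose gradient has $L^1$ error $b$ has excess risk $O(b)$. The data reduce this bound by a factor $n^{-1/d}$, even when $b$ is far below the spacing of the sample.

**Proposition 3.6.** *Let $d\ge2$, $n\ge2$ and $b\ge1/n$. Let $\mathcal B\subseteq\mathcal C$ be nonempty, with $\|\nabla\varphi-\nabla\varphi'\|_{L^1(\Omega)}\le b$ for all $\varphi,\varphi'\in\mathcal B$. There is an estimator $\hat\varphi_{\mathcal B}\in\mathcal C$ such that, whenever **(A)** and **(B)** hold and $\varphi_0\in\mathcal B$,*
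$$\mathbb E D(\hat\varphi_{\mathcal B})\lesssim b\,n^{-1/d}\log^3n .$$

The lemmas are proved in Appendix A and the proposition in Appendix B.

*Proof of Theorem 3.1.* We may assume that $n$ is large. For $k\ge0$ let $a_k=2^kn^{-1+1/d}/\log^3n$ and
$$\mathcal B_{j,k}=\{\varphi\in\mathcal C:\|\nabla\varphi-T_j\|_{L^1(\Omega)}\le a_k\}.$$
Use half of the data to compute $\hat\varphi_{\mathcal B_{j,k}}$, with $b=2a_k$, for each nonempty $\mathcal B_{j,k}$. Use the other half to select $\hat\varphi$ among these potentials by Lemma 3.5, with weights $\pi_j2^{-k-1}$.

Fix $j$, and let $k$ be the least index with $\varphi_0\in\mathcal B_{j,k}$. Then
$$\mathbb E D(\hat\varphi)\lesssim\frac{2^k+\log(1/\pi_j)}n\lesssim\|T_j-T_0\|_{L^1(P)}n^{-1/d}\log^3n+\frac{\log(e/\pi_j)}n .$$
Set $\hat T=\nabla\hat\varphi$. Lemma 3.3 and Jensen's inequality give the case $q=1$. The case $q=2$ follows because $\|\hat T-T_0\|\le2R$ pointwise. ∎

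## 4 Rate optimality and the limits of adaptation

In this section $\Omega=[-1,1]^d$, $R\ge\max(2,\sqrt d)$ and $p_{\min}<2^{-d}<p_{\max}$. The ratio $p_{\max}/p_{\min}$ may be arbitrarily close to one.

### 4.1 The lower bound

**Theorem 4.1.** *Let $d\ge2$, let $n$ be large enough, and let $0<a\le n^{-1/d}$. There exist a measure $P$ satisfying **(A)**, two semi-discrete Brenier maps $T_1,T_2$, and two finite families $\mathcal Q_1,\mathcal Q_2$ of finitely supported measures satisfying **(B)**, all depending on $n$ and $a$, with the following properties. First,*
$$\|T_0^{P\to Q}-T_j\|_{L^\infty(P)}\le a\qquad\text{for }Q\in\mathcal Q_j,\ j=1,2.$$
*Second, for $q\in\{1,2\}$,*
$$\inf_{\hat T}\max_{Q\in\mathcal Q_1\cup\mathcal Q_2}\mathbb E\|\hat T-T_0^{P\to Q}\|^q_{L^q(P)}\gtrsim\frac{\sqrt{a\,n^{-1/d}}}{\log^3n}.$$
*The infimum is over all estimators, which may know $P$ and both families.*

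The proof is in Appendix C. We describe its idea here.

Passing from one family to the other translates the Laguerre cells in the upper half of the cube by $\delta\approx\sqrt{a n^{-1/d}}$, and those in the lower half by $-\delta$. This tilts a jump of unit size between the halves, at a cost of order $\delta$ in squared loss.

The translation also pushes mass against the walls of the cube, which would normally be visible in $Q$. We send this mass back along thin tubes, cut into about $n$ blocks. In each block, an integer parameter sets the positions of a family of nested cell boundaries. All the parameters are even in one family and odd in the other.

Even and odd parameters place these boundaries at interlacing positions. A single perturbation of the source density can therefore make the mass of every atom the same low-degree polynomial in the parameters for both families. Each block receives too few observations to reveal the parity.

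### 4.2 Consequences

For $1\le\kappa\le\infty$ and $q\in\{1,2\}$, define the minimax risk of combining two candidates by
$$\mathcal R_n(a)=\sup_{T_1,T_2}\ \inf_{\hat T}\ \sup_{P,Q}\ \mathbb E\|\hat T-T_0\|^q_{L^q(P)}.$$
The last supremum is over pairs satisfying **(A)**, **(B)** and $\min_j\|T_j-T_0\|_{L^\kappa(P)}\le a$.

**Corollary 4.2.** *For $d\ge2$, large $n$ and $0\le a\le n^{-1/d}$,*
$$\frac{\sqrt{a\,n^{-1/d}}}{\log^3n}+n^{-1/2}\lesssim\mathcal R_n(a)\lesssim\sqrt{a\,n^{-1/d}\log^3n}+n^{-1/2}.$$

*Proof.* Theorems 3.1 and 4.1 give everything except the lower bound $n^{-1/2}$. For this we use the two-point argument of [PDNW23, Proposition 4.1]. Let $P$ be uniform and let $Q_t=(\frac12-t)\delta_{-e_1}+(\frac12+t)\delta_{e_1}$, for $t\in\{0,\frac14n^{-1/2}\}$. Take the two Brenier maps as candidates. They differ by $2e_1$ on a set of mass $\frac14n^{-1/2}$, while the laws of the samples have total variation distance at most $1/2$. Le Cam's lemma concludes. ∎

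Write $\mathrm{OPT}=\min_j\|T_j-T_0\|^2_{L^2(P)}$ for the squared error of the best candidate.

**Corollary 4.3.** *Let $d\ge3$ and $\beta_d=\frac d{4(d-1)}$. For any $M$ candidates there is an estimator such that, under **(A)** and **(B)**,*
$$\mathbb E\|\hat T-T_0\|_{L^2(P)}^2\lesssim\mathrm{OPT}^{\beta_d}+\sqrt{\frac{\log^{3d}n+\log(eM)}n}.$$
*For $\beta>\beta_d$, there is no constant $C$ such that the bound $C(\log n)^C(\mathrm{OPT}^\beta+n^{-1/2})$ can be achieved, uniformly under **(A)** and **(B)**, for all large $n$ and all pairs of candidates.*

*Proof.* The first term in Theorem 3.1 is at most
$$\mathrm{OPT}^{1/4}n^{-1/(2d)}\log^{3/2}n=(\mathrm{OPT}^{\beta_d})^{1-1/d}\,(n^{-1/2}\log^{3d/2}n)^{1/d},$$
and Young's inequality gives the upper bound.

For the converse we may assume $\beta\le d/4$. Apply Theorem 4.1 with $a=n^{-1/(4\beta)}$. Then $\mathrm{OPT}^\beta\le n^{-1/2}$, whereas the minimax risk is at least of order $n^{-1/(8\beta)-1/(2d)}/\log^3n$. Finally, $\frac1{8\beta}+\frac1{2d}<\frac12$. ∎

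**Remark 4.4 (Large approximation errors).** The rate stops growing at $a=n^{-1/d}$. To see this, split the data into $\lceil\log n\rceil$ batches. Starting from the zero map, apply Theorem 3.1 to each batch with the previous output as the only candidate. The expected $L^1$ errors satisfy $e_{k+1}\le e_k/4+Cn^{-1/d}\log^4n$. Hence $\mathcal R_n(a)\lesssim n^{-1/d}\log^4n$ for every $a$.

## 5 Conclusion

Under **(A)** and **(B)**, an approximation error $a\le n^{-1/d}$ costs $\sqrt{a n^{-1/d}}$ in the worst case, up to logarithms. For $d\ge3$, neither the entropic Brenier map nor any other estimator can therefore adapt to all forms of structure without a polynomial loss. This does not rule out free adaptation between particular models.

Two questions remain. Our estimator searches over nets of exponential size, and we do not know whether an efficient method attains its rate. Our hard source is a small but rough perturbation of the uniform measure, and we do not know the rate for an exactly uniform source.

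## A Proofs of the lemmas

### A.1 Proof of Lemma 3.3

Fix a unit vector $e$. On almost every chord of $\Omega$ parallel to $e$, both potentials are differentiable almost everywhere. Parametrize such a chord by $[0,l]$, let $f,f_0$ be the restrictions of $\varphi,\varphi_0$, and put $w=f_0-f$.

For $r>0$ and $t\le l-r$, testing the conjugate at the point $t+r$ gives
$$\Gamma_\varphi(t)\ge rf_0'(t)-f(t+r)+f(t)\ge r\big(f_0'(t)-f'(t+r)\big).$$
Thus $(w'(t))_+\le\Gamma_\varphi(t)/r+f'(t+r)-f'(t)$. The last difference has integral at most $2Rr$. The rest of the chord has length at most $r$, and $|w'|\le2R$. Hence
$$\int_0^l(w')_+\le r^{-1}\int_0^l\Gamma_\varphi+4Rr.$$
Optimizing in $r$, and then reversing the chord, we obtain
$$\Big(\int_0^l|w'|\Big)^2\le64R\int_0^l\Gamma_\varphi.\tag{1}$$

Integrate (1) over the chords in each coordinate direction and use Cauchy–Schwarz. This gives $\|\nabla\varphi-T_0\|_{L^1(\Omega)}^2\lesssim\int_\Omega\Gamma_\varphi\lesssim D(\varphi)$.

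Now let $w=\varphi_0-\varphi$ on $\Omega$. Inequality (1) bounds $(w(x)-w(x'))^2$ by $64R$ times the integral of $\Gamma_\varphi$ over the chord through $x$ and $x'$. Using polar coordinates for $x'-x$ and Fubini's theorem,
$$2|\Omega|\,\|w\|_{L^2(\Omega)}^2=\iint_{\Omega^2}(w(x)-w(x'))^2\,dx\,dx'\lesssim\int_\Omega\Gamma_\varphi.\qquad∎$$

### A.2 Proof of Lemma 3.4

Let $w=\varphi_0-\varphi$, and let $x\in\Omega$ be a point of differentiability of $\varphi_0$. Put $y=T_0(x)$ and take any $\tilde x\in\partial\varphi^*(y)\subseteq\Omega$. Then
$$w(x)\le(\varphi^*-\varphi_0^*)(y)\le2w\big(\tfrac{x+\tilde x}2\big)-w(x).\tag{2}$$
The first inequality follows by testing $\varphi^*(y)$ at $x$. The second follows from $\varphi^*(y)=\langle\tilde x,y\rangle-\varphi(\tilde x)$ together with
$$\varphi_0(\tfrac{x+\tilde x}2)\ge\varphi_0(x)+\tfrac12\langle y,\tilde x-x\rangle,\qquad\varphi(\tfrac{x+\tilde x}2)\le\tfrac12\varphi(x)+\tfrac12\varphi(\tilde x).$$

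We control the midpoint by the Jacobian bound used for generalized geodesics [AGS08]. Let $\psi_\varepsilon$ be a mollification of $\varphi^*$. Let $\phi_\varepsilon$ be a mollification of $\varphi_0$, plus $\varepsilon\|\cdot\|^2/2$. The map
$$m_\varepsilon=\tfrac12\big((\nabla\phi_\varepsilon)^{-1}+\nabla\psi_\varepsilon\big)\circ\nabla\phi_\varepsilon$$
sends $\Omega$ into $\Omega$. It is injective, being a composition of strictly monotone maps. Its Jacobian is $2^{-d}\det(\mathrm{Id}+\nabla^2\psi_\varepsilon\nabla^2\phi_\varepsilon)\ge2^{-d}$. Therefore
$$\int_\Omega|w\circ m_\varepsilon|^q\le2^d\int_\Omega|w|^q.$$

As $\varepsilon\to0$, every limit point of $\nabla\psi_\varepsilon(\nabla\phi_\varepsilon(x))$ lies in $\partial\varphi^*(y)$. So (2) gives
$$|\varphi^*-\varphi_0^*|(T_0(x))\le|w(x)|+2\liminf_{\varepsilon\to0}|w(m_\varepsilon(x))|.$$
Fatou's lemma and $p\le p_{\max}$ finish the proof. ∎

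### A.3 Proof of Lemma 3.5

Let $W_i=(\varphi_i-\varphi_0)(X)+(\varphi_i^*-\varphi_0^*)(Y)$, and let $\overline W_i$ be its empirical mean. Then $|W_i|\lesssim1$ and $\mathbb EW_i=D(\varphi_i)$. Lemmas 3.3 and 3.4 give $\mathbb EW_i^2\lesssim D(\varphi_i)$.

For a small constant $t>0$, it follows that $\mathbb Ee^{-tW_i}\le e^{-tD(\varphi_i)/2}$. Summing with the weights $\pi_i$ and using Jensen's inequality,
$$\mathbb E\sup_i\Big\{\tfrac12D(\varphi_i)-\overline W_i-\frac{\log(1/\pi_i)}{tn}\Big\}\le0 .$$
Let $\hat\imath$ minimize $\overline W_i+\log(1/\pi_i)/(tn)$. The terms involving $\varphi_0$ do not depend on $i$, so $\hat\imath$ is a function of the data. The last display gives the claim. ∎

## B Proof of Proposition 3.6

Put $d'=d/(d-1)\in(1,2]$ and fix $\varphi^{(0)}\in\mathcal B$.

### B.1 Nets at the Sobolev exponent

**Lemma B.1.** *The $L^{d'}(\Omega)$ diameter of $\mathcal B$ is at most $Cb\log n$. For each integer $1\le k\le n$, the set $\mathcal B$ contains an $L^{d'}(\Omega)$-net of radius $Cbk^{-1/d}\log n$ and cardinality at most $n^{Ck}$.*

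*Proof.* Let $\Theta:[0,1]^d\to\Omega$ be a bi-Lipschitz bijection. For $\varphi\in\mathcal B$ put $w=(\varphi-\varphi^{(0)})\circ\Theta$. This function is $C$-Lipschitz, and $\|w\|_{L^1}+\|\nabla w\|_{L^1}\lesssim b$ by the Poincaré inequality on $\Omega$.

For a dyadic cube $I$ with parent $\hat I$, let $c_I$ be the mean of $w$ on $I$ minus its mean on $\hat I$. For the unit cube, let $c_I$ be the mean itself. The Poincaré inequality on $\hat I$ gives
$$|c_I|\,\|\mathbf 1_I\|_{L^{d'}}=|c_I|\,|I|^{1-1/d}\lesssim\int_{\hat I}\|\nabla w\|.$$
Let $\bar w=\sum c_I\mathbf 1_I$, summed over generations up to $\lceil2\log_2n\rceil$. Then
$$\|w-\bar w\|_\infty\lesssim n^{-2},\qquad\sum|c_I|\,\|\mathbf 1_I\|_{L^{d'}}\le\Lambda:=Cb\log n.$$
This proves the diameter bound.

We now use Maurey's sampling argument [Pis81]. The function $\bar w$ is the mean of a random element of the set $\{0,\pm\Lambda\mathbf 1_I/\|\mathbf 1_I\|_{L^{d'}}\}$, which has at most $n^C$ elements. Independent centered variables satisfy $\mathbb E|\sum\xi_i|^{d'}\le2\sum\mathbb E|\xi_i|^{d'}$ [vBE65]. So some average of $k$ elements of this set lies within $4\Lambda k^{-1/d}$ of $\bar w$. There are at most $n^{Ck}$ such averages. Moving the centers into $\mathcal B$ at most doubles the radius. ∎

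### B.2 The estimator

Lemma 3.4 controls conjugates only relative to the unknown $\varphi_0$, so ordinary chaining does not apply. We instead build truncated chaining (compare [Oss87]) into the estimator, with a second-order penalty as in [CBMS07].

Let $L=\lfloor\log_2n\rfloor$ and $\varepsilon_\ell=Cb\,2^{-\ell/d}\log n$. Take $\mathcal N_0=\{\varphi^{(0)}\}$. For $1\le\ell\le L$, let $\mathcal N_\ell$ be the net of Lemma B.1 with $k=2^\ell$. Each $\mathcal N_\ell$ is an $\varepsilon_\ell$-net. Set $\lambda_\ell=\varepsilon_\ell(n/2^\ell)^{1/d'}$ and $\Delta=Cb\,n^{-1/d}\log n$. Then
$$\varepsilon_\ell^{d'}\lambda_\ell^{1-d'}=\lambda_\ell2^\ell/n=\Delta,\qquad\varepsilon_L\le2\Delta.\tag{3}$$

Write $[t]_\lambda=\max(-\lambda,\min(t,\lambda))$. A *chain* is a sequence $(\varphi^{(\ell)})_{0\le\ell\le L}$ with $\varphi^{(\ell)}\in\mathcal N_\ell$. Given a chain, start from $(f_0,g_0)=(\varphi^{(0)},\varphi^{(0)*})$ and define
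$$f_\ell=f_{\ell-1}+[\varphi^{(\ell)}-f_{\ell-1}]_{\lambda_\ell},\qquad g_\ell=g_{\ell-1}+[\varphi^{(\ell)*}-g_{\ell-1}]_{\lambda_\ell}.$$
Clipping is odd, nondecreasing and $1$-Lipschitz, so $[t]_\lambda+[t']_\lambda\ge\min(0,t+t')$. By induction, these pairs remain dual feasible:
$$f_\ell(x)+g_\ell(y)\ge\langle x,y\rangle\qquad(x\in\Omega,\ y\in\mathbb R^d).\tag{4}$$

Let $Z_\ell(x,y)=(f_\ell-f_{\ell-1})(x)+(g_\ell-g_{\ell-1})(y)$. Choose a chain minimizing
$$U=\sum_{\ell=1}^L\frac1n\sum_{i=1}^n\Big(Z_\ell+\frac{Z_\ell^2}{4\lambda_\ell}\Big)(X_i,Y_i),$$
and call its last pair $(\hat f,\hat g)$. Let $\hat\varphi_{\mathcal B}$ be the function $x\mapsto\max_{\|y\|\le R}\{\langle x,y\rangle-\hat g(y)\}$, centered so that it belongs to $\mathcal C$.

Before centering, this function is at most $\hat f$ on $\Omega$ by (4), and its conjugate is at most $\hat g$ on $B(0;R)$. Hence
$$D(\hat\varphi_{\mathcal B})\le S(\hat f,\hat g)-S(\varphi_0,\varphi_0^*).\tag{5}$$

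### B.3 The risk bound

The variable $\zeta=Z_\ell/(4\lambda_\ell)$ satisfies $|\zeta|\le1/2$. Thus $\mathbb Ee^{-\zeta-\zeta^2}\le1-\mathbb E\zeta\le e^{-\mathbb E\zeta}$. Moreover, $Z_\ell$ depends only on the first $\ell$ steps of the chain, so it ranges over at most $n^{C2^\ell}$ functions. By Jensen's inequality and (3),
$$\mathbb E\max_{\text{chains}}\Big\{\mathbb EZ_\ell-\frac1n\sum_i\Big(Z_\ell+\frac{Z_\ell^2}{4\lambda_\ell}\Big)(X_i,Y_i)\Big\}\lesssim\frac{\lambda_\ell2^\ell\log n}n=\Delta\log n .$$
Sum over $\ell$ and use the minimality of $U$. For every deterministic chain, we obtain
$$\mathbb ES(\hat f,\hat g)\le S(f_L,g_L)+\sum_{\ell=1}^L\frac{\mathbb EZ_\ell^2}{4\lambda_\ell}+C\Delta\log^2n.\tag{6}$$

Take a chain with $\|\varphi^{(\ell)}-\varphi_0\|_{L^{d'}(\Omega)}\le\varepsilon_\ell$ for all $\ell$. Put $e_\ell=|\varphi^{(\ell)}-\varphi^{(\ell-1)}|$ and $r_\ell=|f_\ell-\varphi^{(\ell)}|$. Then $\|e_\ell\|_{L^{d'}(P)}\lesssim\varepsilon_\ell$, $r_0=0$, and
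$$r_\ell\le r_{\ell-1}+(e_\ell-\lambda_\ell)_+\le r_{\ell-1}+e_\ell^{d'}\lambda_\ell^{1-d'}.$$
By (3), $\int r_\ell\,dP\lesssim\Delta\log n$. Also, $|f_\ell-f_{\ell-1}|\le\min(\lambda_\ell,r_{\ell-1}+e_\ell)$, so
$$\int\frac{(f_\ell-f_{\ell-1})^2}{\lambda_\ell}\,dP\le2\int\big(r_{\ell-1}+e_\ell^{d'}\lambda_\ell^{1-d'}\big)\,dP\lesssim\Delta\log n.$$

Lemma 3.4 gives $\|\varphi^{(\ell)*}-\varphi_0^*\|_{L^{d'}(Q)}\lesssim\varepsilon_\ell$. The same estimates therefore hold for $g_\ell$ under $Q$.

The sum in (6) is thus at most $C\Delta\log^2n$, and $S(f_L,g_L)-S(\varphi_0,\varphi_0^*)\lesssim\varepsilon_L+\Delta\log n$. With (5), this gives $\mathbb ED(\hat\varphi_{\mathcal B})\lesssim\Delta\log^2n$, as claimed. ∎

## C Proof of Theorem 4.1

Notation in this appendix is local, and the constants in $O(\cdot)$ and $\asymp$ depend only on $d$. Write $x=(u,x')$ and $x'=(v,z)$, with $u,v\in[-1,1]$ and $z\in[-1,1]^{d-2}$.

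### C.1 Parameters

Fix a small $\eta>0$ such that $1/\eta$ is an integer. We take $n$ large in terms of $d$ and $\eta$, and choose:

- an even integer $K\asymp\log n$, so that $K\ge1/\eta$;
- a length $h\le n^{-1/d}$ with $h\asymp n^{-1/d}$, such that $I=1/(2h)-1$ is an even integer;
- the least multiple $m$ of $8$ with $m\ge160K^2(n^{-1/d}/a)^{1/2}$.

Define
$$\rho=\frac h{8K},\quad s=\frac{\eta h}m,\quad\alpha=\frac{s^2}\rho,\quad A=\frac{160K^2s}m,\quad\gamma=\eta s,\quad\delta=\frac{\eta^2s}K,\quad V=\delta(2h)^{d-1}.$$
These satisfy $\alpha K\le A\le\min(s,a/2)$ and
$$\delta\asymp\frac{\eta^3\sqrt{a\,n^{-1/d}}}{\log^3n},\qquad\gamma\rho h^{d-2}\asymp\frac V\eta,\qquad s\rho h^{d-2}\asymp\frac V{\eta^2}.\tag{7}$$

### C.2 The potentials

**The $u$ direction.** Let $N=2/s$, which is a multiple of $m$, and let $u_k=-1+ks$. Put $J_k=s$ for even $k$ and $J_k=A$ for odd $k$. The function
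$$L(u)=\tfrac12\sum_{k=1}^{N-1}J_k|u-u_k|$$
is convex, even and $1$-Lipschitz. For $1\le k\le N$, let $L_k$ be its affine piece on $[u_{k-1},u_k]$.

**Tubes.** Tile $[2h,1]\times[-1,1]^{d-2}$ by cubes of side $2h$. A *tube* is the product of $[-1,1]$ with one of these cubes. It is in *row* $i\in\{1,\dots,I\}$ if $2hi\le v\le2h(i+1)$ on it. The $I$ tubes with the same range of $z$ form a *stack*.

On a cube with center $c$, write $r=\|x'-c\|_\infty$. The cube is a union of $2(d-1)$ pyramids with apex $c$, indexed by the outer normals $e$ of its faces.

**A schedule for each row.** Split the integers into *runs* $\{bm/2,\dots,(b+1)m/2-1\}$, $b\in\mathbb Z$. Row $i$ is *active* at $k$ if $k$ lies in a run with $b+i$ odd. Let $\mathcal Z_i=m/4+im/2+m\mathbb Z$, which marks the middles of the runs where row $i$ is inactive. Define
$$\chi_{k,i}=\min\Big(1,\frac8m\operatorname{dist}\big(2\lfloor k/2\rfloor,\mathcal Z_i\big)\Big).$$
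If row $i$ is active at $k$, let $o_{k,i}$ be $0,\ \gamma s,\ \gamma(s+A),\ \gamma A$ for $k\equiv0,1,2,3\pmod4$ respectively. Otherwise let $o_{k,i}=0$.

Call $(k,i)$ *locked* if $\chi_{k-1,i}=\chi_{k,i}=\chi_{k+1,i}=1$. The definitions give three facts.

- **(S1)** $\chi_{k+1,i}=\chi_{k,i}$ for even $k$, and $|\chi_{k+1,i}-\chi_{k,i}|\le16/m$ for odd $k$.
- **(S2)** $o_{k+1,i}-o_{k,i}$ equals $\pm\gamma J_k$ if row $i$ is active at $k$, and equals $0$ otherwise.
- **(S3)** If $(k,i)$ is not locked, then $\operatorname{dist}(k,\mathcal Z_i)\le m/8+2$. In particular $k\neq1$, and $k-1,k,k+1$ lie in a single run where row $i$ is inactive.

A *block* $B$ is a tube together with a maximal interval of indices $k\in\{1,\dots,N\}$ on which $\chi_{k,i}>0$. Consecutive blocks of a tube are separated by two indices with $\chi_{k,i}=0$. Each block receives a parameter $\theta_B\in\{0,\dots,K\}$. We only use parameter vectors whose entries have a common parity $\tau\in\{0,1\}$.

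**The $x'$ directions.** For an index $k$ and a tube in row $i$, define radii
$$r_j=\rho\,(K+2j+\theta_B\chi_{k,i}),\qquad1\le j\le K.$$
Here $B$ is the block containing $k$, and the last term is zero when $\chi_{k,i}=0$.

If $\tau=1$ and $o_{k,i}\ne0$, then $\chi_{k,i}=1$ and $\theta_B$ is odd. The radii therefore include $(2K+1)\rho$, $(2K+3)\rho$ and $(2K+5)\rho$. In this case we move these three radii by
$$o_{k,i}/\alpha,\qquad-2o_{k,i}/\alpha,\qquad o_{k,i}/\alpha,$$
respectively. Each moves by at most $4\eta\rho$.

With $\lambda=\alpha K/h$, define on each cube
$$G_k(x')=\lambda\big(\langle c,x'\rangle-\tfrac12\|c\|^2\big)+\alpha\sum_{j=1}^K\big(\max(r,r_j)-h\big).$$
Extend $G_k$ continuously to $v<2h$, with slope $2\lambda h$ in $v$.

This function is continuous and piecewise affine, and it is convex on each cube. Next to the face with normal $e$, its gradient is $\lambda(c+he)$, which is also its gradient on the other side of that face. The extension to $v<2h$ is convex in $z$. Thus $G_k$ is convex across every facet, hence convex on $[-1,1]^{d-1}$.

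**The full potential.** Put
$$\varphi^+(x)=v+\max_{1\le k\le N}\{L_k(u-\tau\delta)+G_k(x')\}.$$
Let $\varphi^-$ be a second copy of this function, evaluated at $(-u,-v,z)$, with its own blocks and its own parameters of the same parity $\tau$. Let $\theta$ collect all the parameters. The function $\varphi_\theta=\max(\varphi^+,\varphi^-)$ is convex and piecewise affine on $\Omega$. Its gradient $T_\theta$ takes values in $B(0;2)$.

### C.3 Closeness and separation

The terms $k$ and $k+1$ in $\varphi^+$ agree on the surface
$$u=u_k+\tau\delta-\frac{(G_{k+1}-G_k)(x')}{J_k},\tag{8}$$
which we call *border* $k$. By (S1), the variation of $\chi$ contributes to the fraction only for odd $k$, and then at most
$$\frac{\alpha K\rho}{A}\cdot\frac{16K}m=\frac s{10}.$$
By (S2), the moved radii contribute at most $4\gamma$. So border $k$ stays within $s/4$ of $u_k$, and the borders remain ordered. The $k$th term is maximal exactly between borders $k-1$ and $k$, with the walls $u=\pm1$ serving as borders $0$ and $N$. We call this region *layer* $k$.

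For $|v|\le2h$, the functions $G_k$ depend on neither $k$ nor $\theta$. Moreover, $\partial_v\varphi^+\ge1$ and $\partial_v\varphi^-\le-1$ everywhere. Hence $\varphi^+>\varphi^-$ exactly when $v>\tau\iota(u)$, where
$$\iota(u)=\frac{L(u+\delta)-L(u-\delta)}{2(1+2\lambda h)}.$$
The function $\iota$ is odd and satisfies $|\iota|\le\delta$. Since $L'(u)\ge u/2-s$ for $u>0$, we have $|\iota(u)|\asymp\delta$ for $|u|\ge1/2$.

**Lemma C.1.** *If $\theta$ and $\theta'$ have the same parity, then $\|T_\theta-T_{\theta'}\|\le a$ almost everywhere. There is also a set $\Sigma$ of volume $\asymp\delta$ on which the $v$-component of $T_\theta$ has absolute value at least one and has the sign of $(-1)^\tau v$.*

*Proof.* Fix $\tau$. The surface $v=\tau\iota(u)$ does not depend on $\theta$. Neither do the borders with even $k$, since by (S1) the difference $G_{k+1}-G_k$ then involves only the three moved radii. So a point can change layer only across a border with odd $k$, which changes the $u$-component of $T_\theta$ by $A$.

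The $x'$-component changes by at most $\alpha K$, because $\nabla G_k$ has the form $\lambda c+\alpha je$, with $0\le j\le K$, on pyramid $e$. Finally, $A+\alpha K\le a$.

For the second claim, let $\Sigma$ be the set where $v$ lies strictly between $0$ and $\iota(u)$. ∎

### C.4 The source density

**Lemma C.2.** *There is a function $p=1+O(\eta)$ on $\Omega$, independent of $\theta$ and $\tau$, with the following property. For each value $y$ taken by the maps $T_\theta$, the mass $\int_{\{T_\theta=y\}}p$ is given by one polynomial in $\theta$, valid for both parities, of degree at most $d$ in each $\theta_B$. For each $B$, the values $y$ whose polynomial involves $\theta_B$ have total mass $O(h^d)$, uniformly in $\theta$.*

*Proof.* We modify the constant function $1$ within $\{v>h\}$, and reflect the result by $(u,v,z)\mapsto(-u,-v,z)$. It suffices to treat one stack of the upper half. Its *margin* is the region $\tau\iota(u)<v<2h$ below it, which we regard as row $0$. The *slab* $(k,i)$ is the part of layer $k$ in row $i$.

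A slab with $i\ge1$ consists of a central cell $\{r<r_1\}$ and, in each pyramid, the cells $\{r_j<r<r_{j+1}\}$ for $1\le j\le K$, where $r_{K+1}=h$. A slab of the margin is a single cell.

The map $T_\theta$ is constant on each cell, with a value independent of $\theta$. Two distinct cells share a value exactly when they lie in the same layer, on opposite sides of a face of a tube.

*Step 1: balancing the layers.* For $1\le k<N$, we define numbers $f_{k,i}$ recording the change of mass to the left of border $k$ when $\tau$ passes from $0$ to $1$. We set $f_{0,i}=f_{N,i}=0$.

In the margin, let $f_{k,0}$ be this change. For $p=1$ it equals
$$V-(2h)^{d-2}\int_{-1}^{u_k+\delta}\iota ,$$
which varies by at most $\eta V$ along a run. The part of the margin with $u_k<u<u_k+\delta$ and $h<v<2h$ has volume $V/2$, and changing $p$ there affects $f_{k,0}$ alone. By changes of size $O(\eta)$, we make $f_{k,0}$ constant on each run, for $1\le k<N$. Then
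$$f_{k,0}=O(V/h),\qquad f_{k,0}-f_{k-1,0}=O(V)\quad(1\le k\le N).\tag{9}$$
For $k=N$ we used that $\iota$ is odd.

If row $i\ge1$ is inactive at $k$, set $f_{k,i}=V$. This is the volume swept by a translation by $\delta$.

If row $i$ is active at $k$, both adjacent slabs are locked by (S3), so border $k$ depends only on $\tau$. Let $f_{k,i}$ be the signed mass that it sweeps. We claim that this is $O(V)$ for $p=1$. Indeed, let $r',r'',r'''$ be the moved radii. The derivative with respect to $o_{k,i}$ of the integral of $G_k$ over the cube is
$$(2r')^{d-1}-2(2r'')^{d-1}+(2r''')^{d-1}=O(\rho^2h^{d-3}+\eta\rho h^{d-2})=O(\eta\rho h^{d-2}).$$
The claim follows from (8), (S2) and (7).

Over the shell $|r-(2K+2)\rho|<\rho/2$, this border moves by $\delta\pm\gamma$. It sweeps a region of volume $\asymp V/\eta$ there. By changing $p$ by $O(\eta)$ on that region, we arrange that
$$f_{k,i}=-V-2f_{k,0}/I .$$

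Exactly half of the $I$ rows are active at each $k$. For $0\le k\le N$, the partial sums $F_{k,i}=\sum_{i'=0}^if_{k,i'}$ therefore satisfy
$$F_{k,I}=0,\qquad F_{k,i}=(1-i/I)f_{k,0}+O(V).$$
Put $E_{k,i}=F_{k,i}-F_{k-1,i}$. By (9), $E_{k,i}=O(V)$. Also $E_{k,i}=0$ unless $k=1$ or $k$ is a multiple of $m/2$. In those layers every slab with $i\ge1$ is locked, by (S3).

Locked slabs and margin slabs depend only on $\tau$. When $\tau$ passes from $0$ to $1$, a locked slab gains mass $E_{k,i}-E_{k,i-1}$, and a margin slab gains mass $E_{k,0}$.

*Step 2: removing the parity within a locked slab.* Fix a locked slab $(k,i)$. Set $b_e=E_{k,i}$ for the pyramid pointing toward increasing $v$, and $b_e=-E_{k,i-1}$ for the opposite pyramid. Set $b_e=0$ for the other pyramids.

The radius $r_j$ is determined by the integer $\nu=K+2j+\theta_B\in[K+2,4K]$, whose parity is $\tau$. Write it as $r(\nu)$, so that $|r(\nu)-\rho\nu|\le4\eta\rho$. Put $r(4K+1)=(4K+1)\rho$.

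Let $M_e(\nu)$ be the mass of the part of the slab in pyramid $e$ with $r>r(\nu)$, where the slab is taken for $\tau=\nu\bmod2$. We will arrange that
$$M_e(\nu)=s\,\frac{(2h)^{d-1}-(2\rho\nu)^{d-1}}{2(d-1)}+(\nu\bmod2)\,b_e\qquad(K+2\le\nu\le4K).\tag{10}$$

After Step 1, the two sides differ by $O(V/\eta)$. By (7), this bound covers each source of error:

- the thickness of the slab differs from $s$ by $O(\gamma)$ on a radial interval of length $O(\rho)$;
- in the first and last layers, the thickness changes by a further $\delta$;
- the radii have moved by $O(\eta\rho)$;
- the masses added in Step 1, and the numbers $b_e$, are $O(V)$.

Consider the sets in pyramid $e$ defined by
$$u_{k-1}+s/4<u<u_k-s/4,\qquad r(\nu)<r<r(\nu+1).$$
Each lies in the slab for both parities, avoids the regions modified in Step 1, and has volume $\asymp V/\eta^2$. Add a constant to $p$ on each of them, successively for $\nu=4K,\dots,K+2$, so that (10) holds.

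Each added mass is a difference of two errors of size $O(V/\eta)$. The added constants are therefore $O(\eta)$. The mass gains computed in Step 1 are unchanged.

*Step 3: the masses are polynomials.* In a locked slab, (10) shows that each cell with $1\le j<K$ has mass polynomial in $\theta_B$, because the parity terms cancel. The same holds for the central cell, because the whole slab gains $\sum_eb_e$. Each outermost cell has a polynomial mass plus $\tau b_e$.

These last terms cancel between cells sharing a value. The face between rows $i$ and $i+1$ receives $\tau E_{k,i}$ from below and $-\tau E_{k,i}$ from above. This includes $i=0$, and at the top wall $E_{k,I}=0$.

In a slab with $i\geq1$ that is not locked, $p=1$ and no radius has been moved in layers $k-1,k,k+1$, by (S3). The term $\tau\delta$ in (8) only translates the slab. The radii of these three layers are affine functions of a single $\theta_B$. Their order is the same for all $\theta_B\in[0,K]$, by (S1) and $16K/m<1$.

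By (8), the volume of each cell is thus a fixed sum of integrals of $r^{d-2}$ times an affine function of $(r,\theta_B)$, between endpoints affine in $\theta_B$. This is a polynomial of degree at most $d$.

Finally, $\theta_B$ occurs only in cells of its own tube, within $m+2$ consecutive layers. These cells, together with those sharing their values, have total mass $O(h^d)$. ∎

### C.5 The parity cannot be detected

Let $P$ have density $p/\int_\Omega p$. For small $\eta$ it satisfies **(A)**. Let $Q_\theta=(T_\theta)_\sharp P$. Since $\varphi_\theta$ is convex, $T_\theta$ is the Brenier map from $P$ to $Q_\theta$.

Let $\mathcal Q_{\tau+1}$ consist of the $Q_\theta$ of parity $\tau$, and let $T_{\tau+1}$ be any one of the corresponding maps. Lemma C.1 gives the first claim of the theorem.

Under prior $\tau$, draw the $\theta_B$ independently from the binomial law $\mathrm{Bin}(K,1/2)$ conditioned on having parity $\tau$. The two conditional laws have the same moments of order less than $K$, because
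$$\sum_{t=0}^K(-1)^t\binom Kt t^j=0\qquad(0\le j<K).$$
Let $\mathbf P_\tau$ be the resulting law of $(Y_1,\dots,Y_n)$.

For a sample $(y_1,\dots,y_n)$, let $n_B$ be the number of observations whose polynomial in Lemma C.2 involves $\theta_B$. The likelihood $\prod_lQ_\theta(\{y_l\})$ has degree at most $d\,n_B$ in $\theta_B$. So $\mathbf P_0$ and $\mathbf P_1$ agree on every sample with $\max_Bn_B<K/d$.

There are $O(n/\eta)$ blocks. Given $\theta$, each $n_B$ is binomial with mean $O(nh^d)=O(1)$. A union bound gives, for large $n$,
$$\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le O(n/\eta)\,\frac{C^{\lceil K/d\rceil}}{\lceil K/d\rceil!}\le\frac12 .$$
The source sample is independent of the target sample and has the same law under both priors.

Given an estimator $\hat T$ with $v$-component $\hat T_v$, let $\omega=P(\Sigma\cap\{v\hat T_v\le0\})$. By Lemma C.1, the loss $\|\hat T-T_\theta\|_{L^q(P)}^q$ is at least $\omega$ when $\tau=0$, and at least $P(\Sigma)-\omega$ when $\tau=1$. The two Bayes risks therefore sum to at least
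$$P(\Sigma)\big(1-\mathrm{TV}(\mathbf P_0,\mathbf P_1)\big)\gtrsim\delta .$$
By (7), this proves Theorem 4.1. ∎
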